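# An Elementary Convergence Proof for Semi-proximal ADMM on ρ-Margin Loss SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and So [2022] showed that a semi-proximal ADMM for the ρ-margin loss SVM converges to a d(irectional)-stationary point, with a global $O(1/\sqrt T)$ residual bound and a local linear rate. We give a short proof of all three conclusions using only linear algebra and elementary limits. It needs no Kurdyka–Łojasiewicz theorem, polyhedral error bound, boundedness lemma, or formula for the proximal mapping. The proof works whenever the dual step size satisfies $\beta>c/\sigma^2$, where $c$ is the regularization parameter and $\sigma$ is the least singular value of the data matrix. This covers the step sizes of the original theorem for $c\le\sqrt2$. For every $c>\sqrt2$, we show that the original statement is false as printed. The same example shows that the threshold $c/\sigma^2$ cannot be lowered by any constant factor.

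## 1 INTRODUCTION

Truncating the hinge loss makes a classifier less sensitive to outliers, at the price of convexity and Clarke regularity. Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, and parameters $c,\rho>0$, the resulting model is

$$\min_{\theta\in\mathbb R^d,\,b\in\mathbb R}\ \frac c2\|\theta\|^2+\sum_{i=1}^n\phi_\rho\big(y_i(x_i^\top\theta+b)\big),\qquad \phi_\rho(u):=\min\{1,\max\{0,1-u/\rho\}\}.\tag{1.1}$$

The main theorem of Tian and So [2022, Theorem 3.6] says that a semi-proximal ADMM finds a d-stationary point of this problem when the data matrix is surjective. The present paper is about the proof of that theorem.

### 1.1 Prior Arts

The original argument starts with descent, boundedness and subgradient estimates of the kind used by Li and Pong [2015]. Convergence then comes from the Kurdyka–Łojasiewicz (KŁ) property of semi-algebraic functions and the theorem of Attouch et al. [2013]. For the rate, an explicit proximal formula identifies the tail of the sequence with a run of ADMM on a convex problem. That run is analyzed with the results of Robinson [1981] and Han et al. [2018].

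The shortest alternative we know can be assembled from the literature. The augmented Lagrangian is a minimum of finitely many functions of the form "quadratic plus polyhedral". It therefore has KŁ exponent $1/2$ by Li and Pong [2018, Section 5.2]. For bounded iterates, this exponent gives a linear rate [Attouch and Bolte, 2009; Boţ and Nguyen, 2020]. This route avoids the auxiliary convex problem, but the exponent theorem rests on the Luo–Tseng error bound and on a calculus of KŁ exponents. We are led to ask:

*Is linear algebra enough to prove convergence and the linear rate?*

### 1.2 Contributions

- We answer the question affirmatively. The augmented Lagrangian is quadratic on each of finitely many cells, and one identity for quadratics gives convergence and the linear rate together. No external convergence theorem or error bound is used.
- We correct the step size condition of the original theorem and show that the corrected threshold is sharp.

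Several ingredients have precedents. Lemmas 5.1 and 5.2 are versions of the standard estimates in Li and Pong [2015] and Tian and So [2022]. The recursion in Step 1 of Appendix C is the usual one for exponent $1/2$. Restricting a subgradient to a cell is the simplest case of the projection formula of Bolte et al. [2007]. Chen et al. [2026] similarly restrict quadratics to spans of faces to compute KŁ exponents on the sphere. Our threshold corresponds to that of Themelis and Patrinos [2020] for ADMM without a proximal term, which is tight over a general problem class. Deducing d-stationarity from a quadratic minorant also appears in Mei et al. [2026].

The simplification here comes from applying the cell argument directly along the iterates, before they are known to be bounded, and from allowing the reference point to lie outside its cell.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $A^\dagger$ for the pseudoinverse, $y:=(y_1,\dots,y_n)^\top$, and $\bar x:=\frac1n\sum_i x_i$. When $k$ is understood, $\Delta w:=w^{k+1}-w^k$, and likewise for other sequences.

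## 2 PRELIMINARIES

All objective functions below are locally Lipschitz and have directional derivatives $h'(x;e):=\lim_{t\searrow0}(h(x+te)-h(x))/t$.

**Definition 2.1.** The *Fréchet subdifferential* of $h$ at $x$ is
$$\widehat\partial h(x):=\{v:\langle v,e\rangle\le h'(x;e)\text{ for all }e\}.$$
The *limiting subdifferential* $\partial h(x)$ consists of all limits of $v^j\in\widehat\partial h(x^j)$ with $x^j\to x$. The point $x$ is *d-stationary* if $h'(x;e)\ge0$ for all $e$.

Three facts follow at once. We have $\widehat\partial h(x)\subseteq\partial h(x)$. A minimizer satisfies $0\in\widehat\partial h(x)$. Adding a smooth function to $h$ translates $\widehat\partial h(x)$ by the gradient of that function.

## 3 MAIN RESULTS

Put $w:=(\theta,b)$ and $K:=\operatorname{diag}(I_d,0)$, and let $Z\in\mathbb R^{n\times(d+1)}$ have rows $y_i(x_i^\top,1)$. The objective of (1.1) becomes
$$F(w):=\frac c2\|Kw\|^2+g(Zw),\qquad g(q):=\sum_{i=1}^n\phi_\rho(q_i).$$
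Let $F^*:=\inf F$, and let $\mathcal S_d$ be the set of d-stationary points of $F$.

### 3.1 Algorithm: Semi-proximal ADMM

We keep the standing assumption of Tian and So.

**Assumption 3.1** (surjective). The matrix $Z$ has rank $n$. Thus $\sigma:=\sigma_n(Z)>0$, and $\|Z^\top\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda\in\mathbb R^n$.

For $z=(w,q,\lambda)$, define the augmented Lagrangian
$$L_\beta(z):=\frac c2\|Kw\|^2+g(q)+\langle\lambda,Zw-q\rangle+\frac\beta2\|Zw-q\|^2.$$

**Algorithm 1** [Tian and So, 2022]. Given $\beta,\gamma>0$ and $z^0$, repeat for $k=0,1,\dots$
$$\begin{aligned}
q^{k+1}&\in\operatorname*{Arg\,min}_q\ L_\beta(w^k,q,\lambda^k)+\tfrac\gamma2\|q-q^k\|^2,\\
w^{k+1}&=\operatorname*{arg\,min}_w\ L_\beta(w,q^{k+1},\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\beta(Zw^{k+1}-q^{k+1}).
\end{aligned}$$

Call a pair $(w,\lambda)$ *compatible* if $cKw+Z^\top\lambda=0$. Appendix A shows that the iteration is well defined and that $(w^k,\lambda^k)$ is compatible for all $k\ge1$.

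### 3.2 Convergence Analysis

We use the constants
$$\kappa:=\frac c{\sigma^2},\qquad \nu:=\frac{1+\|\bar x\|^2}{c}+\frac1{n\beta},$$
$$\tau_1:=\min\Big\{\frac\gamma2,\ \frac{1-\kappa/\beta}{2\nu+\kappa}\Big\},\qquad \tau_2:=\sqrt3\max\Big\{\beta\|Z\|,\ \gamma,\ 1+\frac1\beta+\|Z\|\Big\}.$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, $c,\gamma>0$, and $\beta>\kappa$. Every sequence $\{z^k\}$ produced by Algorithm 1 has the following properties.*

*(a) It converges to a point $z^*=(w^*,q^*,\lambda^*)$ with $w^*\in\mathcal S_d$.*

*(b) If $(w^0,\lambda^0)$ is compatible, then for all $T\ge1$,*
$$\min_{k\in[T]}\operatorname{dist}\big(0,\partial L_\beta(z^k)\big)\le\frac{C_1}{\sqrt T},\qquad C_1:=\tau_2\sqrt{\frac{L_\beta(z^0)-F^*}{\tau_1}}.$$
*For any other start, this holds with $z^1$ regarded as the initial point.*

*(c) There are $C_2<\infty$ and $\eta\in(0,1)$, with $\eta$ independent of $z^0$, such that for all $k$,*
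$$\operatorname{dist}(w^k,\mathcal S_d)\le\|z^k-z^*\|\le C_2\eta^k.$$

## 4 DISCUSSION

Theorem 3.2 departs from the printed statement of [Tian and So, 2022, Theorem 3.6] in two places. In both, the printed statement needs a correction.

### 4.1 On the Dual Step Size

The printed hypothesis is
$$\beta>1+\max\Big\{\frac{2(1+\|\bar x\|^2)}{c\sigma^2},\ \frac2{n\sigma^2},\ \frac4{cn\sigma^4}\Big\}.\tag{4.1}$$
If $c\le\sqrt2$, it implies $\beta>2/(c\sigma^2)\ge\kappa$, so Theorem 3.2 applies. For every other $c$, it does not guarantee convergence.

**Proposition 4.1.** *Fix $c,\gamma,\epsilon>0$ and $\rho=1$. There are data satisfying Assumption 3.1, a step size $\beta>(1-\epsilon)\kappa$, and a run of Algorithm 1 from $z^0=0$ for which $\{w^k\}$ does not converge. If $c>\sqrt2$, these can be chosen to satisfy (4.1) as well.*

The proof is in Appendix D, and Theorem 3.2 does not depend on it. The discrepancy arises in the proof of [Tian and So, 2022, Lemma 5.2], where the factor $c$ is dropped from $Z^\top\lambda^{k+1}=-cKw^{k+1}$. With the factor restored, the requirement in that proof becomes $\beta>2c^2/(\sigma^2\mu)$, where $\mu\le c$ is the constant of their Proposition 3.4. This forces $\beta>2\kappa$. Hence Theorem 3.2 also contains the repaired theorem, for every $c$.

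### 4.2 On the Constant $C_1$

The original residual bound places no condition on $z^0$. However, if $Zw^0\ne q^0$, a suitable $\lambda^0$ makes $L_\beta(z^0)<F^*$, and then $C_1$ is not real. For this reason, part (b) discards one iteration when the start is incompatible.

As in the original, $\tau_1$ and $\tau_2$ are the constants in the descent and subgradient estimates. Our proof of (b) works for any pair for which those estimates hold. Under (4.1) we have $\nu\le\beta\sigma^2/2+1/(n\beta)$, so $\tau_1$ can be chosen to depend only on $\sigma,c,n,\gamma,\beta$, as it does there.

## 5 PROOF SKETCH

The proof uses three lemmas, stated here under the hypotheses of Theorem 3.2. Complete arguments are in Appendices A–C.

### 5.1 One-Step Estimates

**Lemma 5.1** (sufficient decrease). *If $(w^k,\lambda^k)$ is compatible, then $L_\beta(z^k)\ge0$ and*
$$L_\beta(z^k)-L_\beta(z^{k+1})\ge\tau_1\|z^{k+1}-z^k\|^2.$$

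**Lemma 5.2** (small subgradient). *For each $k\ge0$, there is $v^{k+1}\in\widehat\partial L_\beta(z^{k+1})$ with $\|v^{k+1}\|\le\tau_2\|z^{k+1}-z^k\|$.*

### 5.2 Linear Convergence

The next lemma replaces both the KŁ theorem and the error bound. It applies to any sequence, bounded or not.

**Lemma 5.3** (value gap). *There is $M>0$, depending only on $L_\beta$, with the following property. If $v^k\in\widehat\partial L_\beta(z^k)$, $v^k\to0$, and $L_\beta(z^k)\to\ell$, then*
$$L_\beta(z^k)-\ell\le M\|v^k\|^2\quad\text{for all large }k.$$

By the three lemmas, each late iteration removes a fixed fraction of the gap $L_\beta(z^k)-\ell$. The step lengths therefore decay geometrically, which gives both the limit and the rate.

### 5.3 Stationarity of the Limit

We pass to the limit in the inequality that defines $q^{k+1}$. This produces a concave quadratic that lies below $F$, touches it at $w^*$, and has zero gradient there. Hence $w^*$ is d-stationary.

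## 6 LIMITATIONS & REMARKS

The analysis of Algorithm 1 reduces to two one-step estimates and an identity for quadratics. Two limitations of the original result remain.

- Assumption 3.1 is still required. In the convergence proof it enters only through Lemma 5.1.
- The linear rate is not a polynomial complexity bound. The constant $M$ is a maximum over $5^n$ cells, and $C_2$ depends on the trajectory.

# Supplementary Material

## A Optimality Condition

The Hessian of the $w$-subproblem has the quadratic form
$$D(w):=c\|Kw\|^2+\beta\|Zw\|^2.$$
Since $\frac1ny^\top Zw=\bar x^\top\theta+b$, we have $|b|\le\|\bar x\|\|\theta\|+\|Zw\|/\sqrt n$. Cauchy–Schwarz gives $b^2\le\big(\|\bar x\|^2/c+1/(n\beta)\big)D(w)$. Adding $\|\theta\|^2\le D(w)/c$ yields
$$\|w\|^2\le\nu D(w).\tag{A.1}$$
So the $w$-subproblem has a unique solution. The $q$-subproblem has a solution because its objective is continuous and coercive.

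For every $k\ge0$ and $q\in\mathbb R^n$, the three updates give
$$L_\beta(w^k,q^{k+1},\lambda^k)+\tfrac\gamma2\|\Delta q\|^2\le L_\beta(w^k,q,\lambda^k)+\tfrac\gamma2\|q-q^k\|^2,\tag{A.2}$$
$$cKw^{k+1}+Z^\top\lambda^{k+1}=0,\tag{A.3}$$
$$\beta(Zw^{k+1}-q^{k+1})=\Delta\lambda.\tag{A.4}$$
Here (A.3) is the first-order condition for $w^{k+1}$, rewritten with (A.4).

## B Technical Lemmas

**Proof of Lemma 5.1.** A compatible pair $(w,\lambda)$ satisfies $\sigma\|\lambda\|\le\|Z^\top\lambda\|=c\|Kw\|$. Therefore
$$\|\lambda\|^2\le\kappa c\|Kw\|^2=-\kappa\langle\lambda,Zw\rangle\le\kappa\|\lambda\|\|Zw\|.\tag{B.1}$$
Completing the square, and using $g\ge0$ and $\beta>\kappa$, we get
$$L_\beta(w,q,\lambda)\ge\frac c2\|Kw\|^2-\frac1{2\beta}\|\lambda\|^2\ge0.$$
The chain (B.1) also gives $\|\lambda\|^2\le\kappa^2\|Zw\|^2\le\kappa\beta\|Zw\|^2$. Adding this to the first inequality of (B.1) yields
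$$2\|\lambda\|^2\le\kappa D(w).\tag{B.2}$$
Compatibility is a linear condition, so (B.2) holds for $(\Delta w,\Delta\lambda)$.

Now follow $L_\beta$ through one iteration. The $q$-step lowers it by at least $\frac\gamma2\|\Delta q\|^2$, by (A.2) with $q=q^k$. The $w$-step minimizes a quadratic, so it lowers $L_\beta$ by exactly $\frac12D(\Delta w)$. The $\lambda$-step raises it by $\|\Delta\lambda\|^2/\beta$, by (A.4). With (B.2),
$$L_\beta(z^k)-L_\beta(z^{k+1})\ge\frac\gamma2\|\Delta q\|^2+\frac12\Big(1-\frac\kappa\beta\Big)D(\Delta w).$$
The claim follows because $\|\Delta w\|^2+\|\Delta\lambda\|^2\le(\nu+\kappa/2)D(\Delta w)$, by (A.1) and (B.2). □

**Proof of Lemma 5.2.** The minimality of $q^{k+1}$, together with (A.4), gives
$$\lambda^{k+1}-\beta Z\Delta w-\gamma\Delta q\in\widehat\partial g(q^{k+1}).$$
By (A.3) and (A.4), the smooth function $L_\beta(z)-g(q)$ has gradient $(Z^\top\Delta\lambda,\,-\lambda^{k+1}-\Delta\lambda,\,\Delta\lambda/\beta)$ at $z^{k+1}$. Hence
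$$v^{k+1}:=\big(Z^\top\Delta\lambda,\ -\Delta\lambda-\beta Z\Delta w-\gamma\Delta q,\ \Delta\lambda/\beta\big)\in\widehat\partial L_\beta(z^{k+1}).$$
Its norm is at most $\beta\|Z\|\|\Delta w\|+\gamma\|\Delta q\|+(1+1/\beta+\|Z\|)\|\Delta\lambda\|\le\tau_2\|\Delta z\|$. □

**Proof of Lemma 5.3.** Partition the $z$-space into $5^n$ cells, according to which of the sets
$$(-\infty,0),\quad\{0\},\quad(0,\rho),\quad\{\rho\},\quad(\rho,\infty)$$
contains each $q_i$. On a given cell, let $u$ list all coordinates of $z$ except the $q_i$ that are fixed at $0$ or $\rho$. Then $u$ ranges over an open set, on which $L_\beta$ agrees with a quadratic polynomial $Q(u)$. Let $A$ be the Hessian of $Q$.

Let $z$ lie in the cell and let $v\in\widehat\partial L_\beta(z)$. Applying Definition 2.1 in both directions along each coordinate of $u$ shows that $\nabla Q(u)$ is a subvector of $v$. In particular, $\|\nabla Q(u)\|\le\|v\|$.

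Suppose the cell contains $z^k$ for infinitely many $k$. Along these indices, $\nabla Q(u^k)\to0$. The range of the affine map $\nabla Q$, taken over all $u$, is an affine subspace and hence closed. So $\nabla Q(\bar u)=0$ for some $\bar u$, which need not belong to the cell. Since $\nabla Q(u)=A(u-\bar u)$ and $AA^\dagger A=A$,
$$Q(u)-Q(\bar u)=\tfrac12(u-\bar u)^\top A(u-\bar u)=\tfrac12\nabla Q(u)^\top A^\dagger\nabla Q(u).$$
Thus every $z^k$ in the cell satisfies
$$|L_\beta(z^k)-Q(\bar u)|\le\tfrac12\|A^\dagger\|\|v^k\|^2.$$
Letting $k\to\infty$ along these indices shows that $Q(\bar u)=\ell$.

For all large $k$, the point $z^k$ lies in a cell that is visited infinitely often. It therefore suffices to take any $M>0$ that bounds $\frac12\|A^\dagger\|$ over all cells. □

## C Proof of Theorem 3.2

After discarding $z^0$ if necessary, we may assume that every $(w^k,\lambda^k)$ is compatible.

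**Step 1 (linear convergence).** By Lemma 5.1, $L_\beta(z^k)$ decreases to some $\ell\ge0$. Put $\delta_k:=L_\beta(z^k)-\ell\ge0$. Lemmas 5.1 and 5.2 give
$$\|v^{k+1}\|^2\le\tau_2^2\|z^{k+1}-z^k\|^2\le\frac{\tau_2^2}{\tau_1}(\delta_k-\delta_{k+1}).\tag{C.1}$$
So $v^k\to0$, and Lemma 5.3 applies. With $R:=M\tau_2^2/\tau_1$, we obtain $\delta_{k+1}\le R(\delta_k-\delta_{k+1})$ for all large $k$. Equivalently,
$$\delta_{k+1}\le\eta^2\delta_k,\qquad\eta:=\sqrt{R/(1+R)}<1.$$
Hence $\|z^{k+1}-z^k\|\le\sqrt{\delta_k/\tau_1}=O(\eta^k)$. Summing the geometric series shows that $z^k$ converges to some $z^*$, with $\|z^k-z^*\|=O(\eta^k)$.

**Step 2 (d-stationarity).** Let $k\to\infty$ in (A.2)–(A.4), keeping $q$ fixed. By continuity, $Zw^*=q^*$, $cKw^*=-Z^\top\lambda^*$, and
$$g(q)\ge g(q^*)+\langle\lambda^*,q-q^*\rangle-\frac{\beta+\gamma}2\|q-q^*\|^2\quad\text{for all }q.\tag{C.2}$$
Convexity gives $\frac c2\|Kw\|^2\ge\frac c2\|Kw^*\|^2-\langle\lambda^*,Zw-q^*\rangle$. Adding (C.2) at $q=Zw$, we find
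$$F(w)\ge F(w^*)-\frac{\beta+\gamma}2\|Z(w-w^*)\|^2\quad\text{for all }w.$$
Thus $F'(w^*;e)\ge0$ for every $e$. Together with Step 1, this proves (a) and (c).

**Step 3 (global rate).** Since $Zw^*=q^*$, we have $\ell=L_\beta(z^*)=F(w^*)\ge F^*$. Summing (C.1) over $k=0,\dots,T-1$ gives
$$T\min_{k\in[T]}\|v^k\|^2\le\frac{\tau_2^2}{\tau_1}\delta_0\le C_1^2.$$
As $v^k\in\partial L_\beta(z^k)$, this proves (b). □

## D Counterexample

**Proof of Proposition 4.1.**

**Step 1 (data).** Take $a>\gamma+2$ and an integer $m\ge1$. Set
$$\beta:=a-\gamma-1,\qquad H:=\begin{bmatrix}a+\frac14&\frac12\\[2pt]\frac12&1\end{bmatrix}\succ0,\qquad B:=\sqrt c\,H^{-1/2}.$$
Let $n=d=4m$, and let $X$ be block diagonal with $2m$ copies of $B$. Give the first $2m$ points the label $+1$ and the others the label $-1$. Let $x_i^\top$ be $y_i$ times the $i$-th row of $X$. Then $Z=[X\ \ y]$ and $ZZ^\top=X^2+yy^\top$.

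The least eigenvalue of $X^2$ is $c/\|H\|$. Its eigenspace has dimension at least two, so it contains a nonzero vector orthogonal to $y$. Consequently,
$$\sigma^2=c/\|H\|,\qquad\kappa=\|H\|\in[a,\,a+\tfrac54],\qquad\|\bar x\|^2=\|Xy\|^2/n^2\le\|B\|^2/n.$$
In particular, $\beta/\kappa\to1$ as $a\to\infty$. For fixed $a$, the right side of (4.1) tends to $1+2\kappa/c^2$ as $m\to\infty$. If $c>\sqrt2$, we therefore obtain (4.1) by choosing first $a$ and then $m$ large.

**Step 2 (symmetry).** Start from $z^0=0$. The $q$-subproblem is separable, and we select the smallest minimizer in each coordinate. By induction, $b^k=0$ and each of $\theta^k,q^k,\lambda^k$ consists of $2m$ identical blocks in $\mathbb R^2$. The $q$- and $\lambda$-steps clearly preserve this form. For the $w$-step, note that $y$ is orthogonal to every vector with identical blocks. Its first-order condition is thus solved by
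$$b^{k+1}=0,\qquad\theta^{k+1}=(cI+\beta X^2)^{-1}X(\beta q^{k+1}-\lambda^k).$$

**Step 3 (conditions on a limit).** Suppose that $w^k$ converges. Then $z^k$ converges, by (A.3), (A.4) and Assumption 3.1. The limit satisfies (C.2), whose derivation used only convergence.

Let $p$ and $-\alpha$ be the blocks of $q^*$ and $\lambda^*$. The equations $X\theta^*=q^*$ and $c\theta^*=-X\lambda^*$ give $\alpha=Hp$, that is,
$$\alpha_2=p_2+\tfrac12p_1,\qquad ap_1=\alpha_1-\tfrac12\alpha_2.\tag{D.1}$$
Varying a single coordinate in (C.2) gives
$$\phi_1(t)\ge\phi_1(p_i)-\alpha_i(t-p_i)-\tfrac{a-1}2(t-p_i)^2\quad\text{for all }t\in\mathbb R.\tag{D.2}$$
So $-\alpha_i\in\widehat\partial\phi_1(p_i)$. This means that $p_i\ne0$ and $\alpha_i\in[0,1]$, with $\alpha_i=1$ if $0<p_i<1$ and $\alpha_i=0$ if $p_i\notin[0,1]$.

If $|p_i|<1$, then (D.2) at $t=-p_i$ reads $|p_i|\le2(a-1)p_i^2$, for either sign of $p_i$. In all cases, therefore,
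$$|p_i|>\frac1{2a},\qquad i=1,2.\tag{D.3}$$

**Step 4 (contradiction).** By (D.1), $ap_1\in[-\frac12,1]$, and (D.3) narrows this to $ap_1\in(\frac12,1]$. Thus $0<p_1<1$, so $\alpha_1=1$ and $\alpha_2=2(1-ap_1)\in[0,1)$. There are two cases.

- If $0<\alpha_2<1$, then $p_2=1$. Now (D.1) gives $\alpha_2=1+p_1/2>1$, which is impossible.
- If $\alpha_2=0$, then (D.1) gives $p_1=1/a$ and $p_2=-1/(2a)$, contrary to (D.3).

Hence $\{w^k\}$ does not converge. □
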